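\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\inv}{\textup{inv}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\begin{document}

\title[A short proof of the loss formula for MD]{A Short Proof of the Loss Formula for Shrinkage Estimation of the Mahalanobis Distance in High Dimensional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the theorem of Gavish, Su, Talmon and Wu on the asymptotic loss of shrinkage estimators of the Mahalanobis distance (MD), and give a short proof that quotes only standard facts about pure Gaussian noise. One Schur complement identity replaces the limit theorems for spiked eigenvalues and eigenvectors, and an elementary inequality replaces simultaneous block-diagonalization. The optimal shrinker is then read off the sign of a quadratic. The proof applies to every shrinker. It also shows that the original statement needs an additional term for some shrinkers that jump at the bulk edge, and we determine exactly which ones.

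\smallskip
\noindent Keywords: Mahalanobis distance, spiked model, optimal shrinkage, operator norm.
\end{abstract}

\maketitle

\section{INTRODUCTION}\label{sec:intro}

Many manifold learning methods compare data points by a local Mahalanobis distance (MD). Computing it requires the pseudo-inverse of a low-rank covariance matrix, which has to be estimated from noisy samples. If the dimension is comparable to the sample size, both the eigenvalues and the eigenvectors of the sample covariance are biased. Gavish, Su, Talmon and Wu \cite{GSTW} therefore studied estimators that apply a scalar function, called a shrinker, to the sample eigenvalues. Their main result \cite[Theorem 2]{GSTW} is a formula for the limiting operator norm loss, from which they derive the optimal shrinker \cite[Corollary 1]{GSTW}.

The existing proof has two layers. The first is the limit theory of spiked covariance matrices, due to Baik and Silverstein \cite{BS} and Paul \cite{Paul}. The second is the framework of Donoho, Gavish and Johnstone \cite{DGJ}, which constructs a random basis that block-diagonalizes the estimator and its target simultaneously. For several spikes this is done in \cite[Lemmas 5 and 7]{DGJ}, and a further argument is needed when the rank is unknown \cite[Section 7.1]{DGJ}. Later treatments of related problems, such as \cite{DF,Leeb}, use the same two layers.

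In this paper we prove the formula without quoting either layer. We write down an explicit vector $w_i(t)$ for each spike, and use the one linear identity that it satisfies three times: to count the outlying eigenvalues, to find their eigenvectors, and to show that eigenvectors at the bulk edge carry no signal. The identity is evaluated only at deterministic real points, so we need no uniform convergence, no complex analysis and no perturbation expansion. The estimation error is then a sum of matrices with almost orthogonal ranges, and the norm of such a sum is almost the largest of the norms. No basis has to be constructed, and the rank need not be known.

Several ingredients are borrowed. The Schur complement is the standard tool for this model; see \cite{Paul} and the exposition of Johnstone and Yang \cite{JY}, which is the closest to our Section \ref{sec:eigen}. There it is evaluated at the random sample eigenvalues and combined with an eigenvector perturbation lemma. Counting eigenvalues by inertia and locating eigenvectors by small residuals are classical devices. Our Lemma \ref{lem:orth} is a variant of Ostrowski's quantitative law of inertia \cite{Ost}. The pairing of each population eigenvector with its sample counterpart comes from \cite{DGJ}, and the loss formula and optimal shrinker are those of \cite{GSTW}.

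One correction to the statement is unavoidable. A shrinker in \cite{GSTW} may jump at the bulk edge, and then a noise eigenvalue just above the edge can dominate the loss. This effect was noticed for a related loss in \cite[Section 7.2]{DGJ}. Theorem \ref{thm:main} holds for every shrinker and accounts for the effect by one explicit term. It gives the formula of \cite{GSTW} in every case in which that formula is true, and Proposition \ref{prop:sharp} shows that the term cannot be dropped in general.

\section{PROBLEM SETUP}\label{sec:setup}

\subsection{Spiked model}

We observe $n$ independent copies $y_1,\ldots,y_n$ of $Y=X+\sigma\xi\in\R^p$, where $X\sim\Nc(\mu,\Sigma_X)$ and $\xi\sim\Nc(0,I_p)$ are independent. As in \cite{GSTW}, $\mu$ and $\sigma$ are known. We take $\mu=0$ and, until Section \ref{sec:sigma}, $\sigma=1$.

\begin{assum}[Proportional growth]\label{as:1}
We have $p=p_n$ and $p/n\to\beta\in(0,1]$.
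\end{assum}

\begin{assum}[Fixed simple spikes]\label{as:2}
We have $\Sigma_X=\sum_{i=1}^d\ell_iu_iu_i^\top$ with $u_1,\ldots,u_d$ orthonormal, where $d\ge0$ and $\ell_1>\cdots>\ell_d>0$ do not depend on $n$.
\end{assum}

The sample covariance $S_n=n^{-1}\sum_k y_ky_k^\top$ has eigenvalues $\lambda_{1,n}\ge\cdots\ge\lambda_{p,n}$ and orthonormal eigenvectors $v_1,\ldots,v_p$. Put $\Sigma_d=\operatorname{diag}(\ell_1,\ldots,\ell_d)$ and
\[
\ell_+=\sqrt\beta,\qquad \lambda_+=(1+\sqrt\beta)^2,\qquad r=\#\{i:\ell_i>\ell_+\}.
\]
For $t>\ell_+$ define
\[
\lambda(t)=(1+t)\Big(1+\frac\beta t\Big)=\lambda_++\frac{(t-\ell_+)^2}{t},
\qquad c(t)=\sqrt{\frac{t^2-\beta}{t^2+\beta t}}\in(0,1).
\]
The map $\lambda$ is a continuous increasing bijection from $(\ell_+,\infty)$ to $(\lambda_+,\infty)$. For $0<t\le\ell_+$ set $\lambda(t)=\lambda_+$ and $c(t)=0$. In both cases let $s(t)=\sqrt{1-c(t)^2}$. Matrix norms are operator norms, and an empty maximum is $0$.

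\subsection{Shrinkers and their loss}

The squared MD from $z$ to $X$ is $z^\top\Sigma_X^\dagger z$, where $\Sigma_X^\dagger=\sum_{i\le d}\ell_i^{-1}u_iu_i^\top$. If $\Sigma_X^\dagger$ is replaced by a symmetric matrix $M$, the largest error over unit vectors $z$ is
\[
L_n(M)=\|\Sigma_X^\dagger-M\|.
\]

\begin{defn}[\cite{GSTW}]
A \emph{shrinker} is a function $\eta:[0,\infty)\to[0,\infty)$ that vanishes on $[0,\lambda_+]$ and is continuous on $(\lambda_+,\infty)$. Its estimator is $\eta(S_n)=\sum_j\eta(\lambda_{j,n})v_jv_j^\top$.
\end{defn}

For $\alpha>0$ and $\zeta\ge0$, set
\begin{equation}\label{eq:Delta}
\Delta(\alpha,\zeta)=\frac12\left(\Big|\frac1\alpha-\zeta\Big|
+\sqrt{\Big(\frac1\alpha-\zeta\Big)^2+\frac{4\zeta s(\alpha)^2}{\alpha}}\right),
\end{equation}
and let
\[
\Lc(\eta)=\max_{1\le i\le d}\Delta\big(\ell_i,\eta(\lambda(\ell_i))\big).
\]
This is the limit of $L_n(\eta(S_n))$ asserted in \cite[Theorem 2]{GSTW}. Indeed, the absolute value merges the two branches called $u_+$ and $-u_-$ there, and a spike $\ell_i\le\ell_+$ contributes $\Delta(\ell_i,0)=1/\ell_i$.

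\subsection{Facts about pure noise}

Let $N$ be an $m\times n$ matrix with independent $\Nc(0,1/n)$ entries. We use three standard facts, none of which involves a spike.

\begin{enumerate}
\item[(N1)] \emph{Marchenko--Pastur law} (\cite{MP}; see \cite[Chapter 3]{BaiS}). If $m/n\to\gamma>0$, the empirical spectral distribution of $NN^\top$ converges weakly, almost surely (a.s.), to a law $\nu_\gamma$. Apart from an atom at $0$ when $\gamma>1$, this law has density
\[
\frac{\sqrt{4\gamma-(y-1-\gamma)^2}}{2\pi\gamma y},\qquad (1-\sqrt\gamma)^2<y<(1+\sqrt\gamma)^2 .
\]

\item[(N2)] \emph{Norm bound} \cite[Theorem II.13]{DS}. For $h>0$,
\[
\mathbb P\big(\|N\|>1+\sqrt{m/n}+h\big)\le e^{-nh^2/2}.
\]

\item[(N3)] \emph{Law of large numbers.} Let $G$ be $d\times n$ with independent $\Nc(0,1/n)$ entries. Let $Q$ be symmetric and independent of $G$, with norm bounded by a constant. Then $GQG^\top-n^{-1}(\tr Q)I_d\to0$ a.s.
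\end{enumerate}

To see (N3), condition on $Q$ and diagonalize it. Each entry becomes an average of $n$ independent centered variables with bounded fourth moments. Its fourth moment is thus $O(n^{-2})$, and the Borel--Cantelli lemma applies.

The measure $y\,\nu_\beta(dy)$ is the semicircle law with mean $1+\beta$ and variance $\beta$. Its Stieltjes transform at $1+\beta+z$, for $z>2\sqrt\beta$, is $(z-\sqrt{z^2-4\beta})/(2\beta)$. Taking $z=t+\beta/t$ and then differentiating in $t$, we get, for $t>\ell_+$,
\begin{equation}\label{eq:int}
\int\frac{y\,\nu_\beta(dy)}{\lambda(t)-y}=\frac1t,
\qquad
\int\frac{y\,\nu_\beta(dy)}{(\lambda(t)-y)^2}=\frac1{t^2-\beta}.
\end{equation}

\section{THE SAMPLE EIGENSTRUCTURE FROM ONE IDENTITY}\label{sec:eigen}

A shrinker sees only the eigenvalues above $\lambda_+$. These are the $r$ outliers and possibly some others close to the edge. Let $P$ be the orthogonal projection onto
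\[
V_0=\spn\{v_j:\ j>r,\ \lambda_{j,n}>\lambda_+\}.
\]
We will need no bound on the dimension of $V_0$.

\begin{prop}\label{prop:eigen}
Under Assumptions \ref{as:1} and \ref{as:2}, the following hold a.s.
\begin{enumerate}
\item[(a)] $\lambda_{i,n}\to\lambda(\ell_i)$ for $i\le r$, and $\limsup_n\lambda_{r+1,n}\le\lambda_+$.
\item[(b)] $|\langle u_j,v_i\rangle|\to\delta_{ij}\,c(\ell_i)$ for $i\le r$ and $j\le d$.
\item[(c)] $\|Pu_i\|\to0$ for $i\le d$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $u_1,\ldots,u_d$ as the first coordinate vectors. The first $d$ rows of $n^{-1/2}[y_1\cdots y_n]$ form a matrix $F=(I+\Sigma_d)^{1/2}G$, with $G$ as in (N3). The other rows form an independent pure noise matrix $N$. Thus
\[
S_n=\begin{bmatrix}FF^\top&FN^\top\\ NF^\top&C\end{bmatrix},\qquad C=NN^\top .
\]
By (N2) and the Borel--Cantelli lemma, a.s.\ for all large $n$,
\begin{equation}\label{eq:tau}
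\|C\|\le\tau_n:=\big(1+\sqrt{p/n}+n^{-1/4}\big)^2,\qquad\text{and }\tau_n\to\lambda_+ .
\end{equation}
Fix $t>\ell_+$ and put $x=\lambda(t)$. For large $n$ the matrix $R=(xI-C)^{-1}$ exists and is positive definite. Block multiplication gives
\begin{equation}\label{eq:key}
(xI-S_n)W=\begin{bmatrix}H\\0\end{bmatrix},
\quad\text{where}\quad
W=\begin{bmatrix}I_d\\ RNF^\top\end{bmatrix},\quad
H=xI-F(I+N^\top RN)F^\top .
\end{equation}
By (N1), \eqref{eq:int} and \eqref{eq:tau}, we have $n^{-1}\tr(CR)\to\beta/t$ and $n^{-1}\tr(CR^2)\to\beta/(t^2-\beta)$. Apply (N3) to $Q=I+N^\top RN$ and to $Q=N^\top R^2N$, setting $Q=0$ when $\|C\|>(x+\lambda_+)/2$. Since $x=(1+t)(1+\beta/t)$, we obtain a.s.
\begin{equation}\label{eq:lim}
H\to\Big(1+\frac\beta t\Big)(tI-\Sigma_d),
\qquad
W^\top W\to I+\frac{\beta}{t^2-\beta}(I+\Sigma_d).
\end{equation}
In terms of the $i$-th column $w_i=w_i(t)$ of $W$,
\begin{equation}\label{eq:col}
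(xI-S_n)w_i=\Big(1+\frac\beta t\Big)(t-\ell_i)u_i+o(1),
\qquad
\|w_i\|^2\to1+\frac{\beta(1+\ell_i)}{t^2-\beta},
\end{equation}
where $o(1)$ is meant in Euclidean norm. We work on the event of probability one on which all this holds for every rational $t>\ell_+$ and for $t=\ell_1,\ldots,\ell_r$.

(a) \emph{Take $t$ rational and different from the spikes.} Since $H$ is the Schur complement of $xI-C$, the matrix $xI-S_n$ is congruent to $H\oplus(xI-C)$. It therefore has as many negative eigenvalues as $H$. By \eqref{eq:lim}, for large $n$,
\[
\#\{j:\lambda_{j,n}>\lambda(t)\}=\#\{i:\ell_i>t\}.
\]
Letting $t$ approach $\ell_i$ from both sides, and $\ell_+$ from above, gives (a).

(b) \emph{Take $t=\ell_i$.} Then \eqref{eq:col} says that $\|(xI-S_n)w_i\|\to0$ and $\|w_i\|\to1/c(\ell_i)$. By (a), the eigenvalues other than $\lambda_{i,n}$ are eventually at distance at least some $\delta>0$ from $x$. So the component of $w_i$ orthogonal to $v_i$ has norm at most $\delta^{-1}\|(xI-S_n)w_i\|\to0$. Hence $v_i=\pm c(\ell_i)w_i+o(1)$, and (b) follows from $\langle u_j,w_i\rangle=\delta_{ij}$.

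(c) \emph{Take $t$ rational and close to $\ell_+$}, so that $|t-\ell_i|\ge t-\ell_+$. By (a), the eigenvalues of $S_n$ on $V_0$ eventually lie in $(\lambda_+,x)$, whence $\|P(xI-S_n)\|\le x-\lambda_+$. Applying $P$ to \eqref{eq:col}, we find
\[
(t-\ell_+)\limsup_n\|Pu_i\|
\le\frac{(t-\ell_+)^2}{t}\sqrt{1+\frac{\beta(1+\ell_i)}{t^2-\beta}}
=O\big((t-\ell_+)^{3/2}\big).
\]
As $P$ does not depend on $t$, we may divide by $t-\ell_+$ and let $t\downarrow\ell_+$.
\end{proof}

\section{ASYMPTOTIC LOSS AND OPTIMAL SHRINKAGE}\label{sec:loss}

\subsection{The loss and its minimizer when $\sigma=1$}

The following inequality takes the place of block-diagonalization.

\begin{lem}\label{lem:orth}
Let $D_0,\ldots,D_d$ be symmetric matrices with ranges in subspaces $V_0,\ldots,V_d$ of $\R^p$. Suppose that $|\langle z,z'\rangle|\le\epsilon\|z\|\|z'\|$ for $z\in V_i$, $z'\in V_j$ and $i\ne j$, where $0\le d\epsilon<1$. Then
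\[
(1-d\epsilon)\max_i\|D_i\|\le\Big\|\sum_iD_i\Big\|\le(1+d\epsilon)\max_i\|D_i\|.
\]
\end{lem}

\begin{proof}
On the external orthogonal sum $\bigoplus_iV_i$, define $T(z_0,\ldots,z_d)=\sum_iz_i$. Then
\[
\big|\|Tz\|^2-\|z\|^2\big|\le\epsilon\sum_{i\ne j}\|z_i\|\|z_j\|\le d\epsilon\|z\|^2 .
\]
So multiplying an operator by $T$ on the left changes its norm by a factor between $\sqrt{1-d\epsilon}$ and $\sqrt{1+d\epsilon}$. By transposition, so does multiplying by $T^\top$ on the right. Finally, $\sum_iD_i=T\big(\bigoplus_iD_i|_{V_i}\big)T^\top$, and the middle factor has norm $\max_i\|D_i\|$.
\end{proof}

\begin{thm}[The asymptotic loss of an arbitrary shrinker]\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold with $\sigma=1$. Let $\eta$ be a shrinker, and put $e_n=\max_{j>r}\eta(\lambda_{j,n})$. Then a.s.
\begin{equation}\label{eq:main}
L_n(\eta(S_n))=(1+o(1))\max\{\Lc(\eta),\,e_n\}.
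\end{equation}
Consequently, the formula
\begin{equation}\label{eq:GSTW}
\lim_{n\to\infty}L_n(\eta(S_n))=\Lc(\eta)\quad\text{a.s.}
\end{equation}
holds if and only if $\limsup_ne_n\le\Lc(\eta)$ a.s. In particular, it holds whenever
\begin{equation}\label{eq:edge}
\limsup_{x\downarrow\lambda_+}\eta(x)\le\Lc(\eta),
\end{equation}
and thus for every shrinker that is continuous at $\lambda_+$.
\end{thm}

\begin{proof}
If $d=0$, the loss equals $e_n$ and \eqref{eq:main} is immediate. Let $d\ge1$, so that $\Lc(\eta)>0$. Write $m_j=\eta(\lambda_{j,n})$ and
\[
\Sigma_X^\dagger-\eta(S_n)=D_0+D_1+\cdots+D_d,
\]
where $D_0=-\sum_{j>r}m_jv_jv_j^\top$ has range in $V_0$ and norm $e_n$, and
\begin{align*}
D_i&=\ell_i^{-1}u_iu_i^\top-m_iv_iv_i^\top,& V_i&=\spn\{u_i,v_i\} &&(1\le i\le r),\\
D_i&=\ell_i^{-1}u_iu_i^\top,& V_i&=\spn\{u_i\} &&(r<i\le d).
\end{align*}

The $u_i$ are orthonormal, the $v_i$ are orthonormal, and $Pv_i=0$ for $i\le r$. The only other inner products between two different spaces are controlled by Proposition \ref{prop:eigen}(b) and (c), and tend to $0$. Moreover, since $c(\ell_i)<1$, the unit vectors of $V_i$ have bounded coefficients in the basis $u_i,v_i$ when $1\le i\le r$ and $n$ is large. Lemma \ref{lem:orth} therefore applies with $\epsilon\to0$, and gives
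\[
L_n(\eta(S_n))=(1+o(1))\max\{e_n,\|D_1\|,\ldots,\|D_d\|\}.
\]

For $r<i\le d$ we have $\|D_i\|=1/\ell_i=\Delta(\ell_i,0)$. For $1\le i\le r$, the restriction of $D_i$ to the plane $V_i$ has
\[
\tr=\ell_i^{-1}-m_i,\qquad \det=-\ell_i^{-1}m_i\big(1-\langle u_i,v_i\rangle^2\big),
\]
and its norm is $\frac12\big(|\tr|+\sqrt{\tr^2-4\det}\big)$. By Proposition \ref{prop:eigen}(a) and (b) and the continuity of $\eta$ at $\lambda(\ell_i)$, this tends to $\Delta(\ell_i,\eta(\lambda(\ell_i)))$. This proves \eqref{eq:main} and the criterion for \eqref{eq:GSTW}. Lastly, Proposition \ref{prop:eigen}(a) gives $\limsup_ne_n\le\limsup_{x\downarrow\lambda_+}\eta(x)$, so \eqref{eq:edge} is sufficient.
\end{proof}

The proof is unchanged if some of the weights $m_j$ with $j>r$ are replaced by zero, with $e_n$ now the maximum of the modified weights over $j>r$. For example, if only the top $r$ eigenvalues are kept, the loss converges to $\Lc(\eta)$ for every shrinker.

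We turn to optimality. Let $\eta^{\inv}$ be the shrinker determined by $\eta^{\inv}(\lambda(t))=1/t$ for $t>\ell_+$.

\begin{cor}\label{cor:opt}
Let Assumptions \ref{as:1} and \ref{as:2} hold with $\sigma=1$.
\begin{enumerate}
\item[(i)] Every shrinker $\eta$ satisfies a.s.
\[
\liminf_nL_n(\eta(S_n))\ge\Lc(\eta)\ge\Lc(\eta^{\inv})=\max_{i\le d}\frac{s(\ell_i)}{\ell_i},
\]
and $\eta^{\inv}$ is the only shrinker that minimizes $\Lc$ for all choices of the spikes.
\item[(ii)] Let $\widehat M_n=\sum_{j:\,\lambda_{j,n}>\tau_n}\eta^{\inv}(\lambda_{j,n})v_jv_j^\top$, with $\tau_n$ as in \eqref{eq:tau}. For every choice of the spikes, $L_n(\widehat M_n)\to\Lc(\eta^{\inv})$ a.s.
\end{enumerate}
\end{cor}

Here $s(\alpha)/\alpha$ equals $\sqrt\beta\,\alpha^{-3/2}\sqrt{(1+\alpha)/(\alpha+\beta)}$ for $\alpha>\ell_+$ and $1/\alpha$ otherwise, in agreement with \cite[Corollary 1]{GSTW}. Uniqueness has to refer to all choices of the spikes, as in \cite{DGJ}, because one choice involves only finitely many values of $\eta$. Thresholding slightly above the edge, as in (ii), is a known device; see \cite{DF}.

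\begin{proof}
(i) The first inequality follows from \eqref{eq:main}. A spike $\alpha\le\ell_+$ contributes $1/\alpha$ to $\Lc(\eta)$ for every $\eta$. For $\alpha>\ell_+$, put $a=1/\alpha$ and $s=s(\alpha)\in(0,1)$. By \eqref{eq:Delta}, $\Delta(\alpha,a)=as$, and $\Delta(\alpha,\zeta)$ is the larger root of $q(y)=y^2-|a-\zeta|y-a\zeta s^2$. If $\zeta\ne a$, then
\[
q(as)=as\big(s(a-\zeta)-|a-\zeta|\big)<0,
\]
so $\Delta(\alpha,\zeta)>as$. This proves that $\eta^{\inv}$ minimizes $\Lc$. Any other shrinker differs from $\eta^{\inv}$ at some $\lambda(\alpha)>\lambda_+$, and is strictly worse for the single spike $\alpha$.

(ii) Since $\tau_n\to\lambda_+$, the threshold eventually affects only indices $j>r$, so \eqref{eq:main} applies with the modified weights. If $r<d$, then $e_n\le1/\ell_+\le1/\ell_d\le\Lc(\eta^{\inv})$. If $r=d$, Cauchy interlacing and \eqref{eq:tau} give $\lambda_{d+1,n}\le\|C\|\le\tau_n$, so $e_n=0$ for large $n$.
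\end{proof}

\subsection{The loss and its minimizer when $\sigma\neq1$}\label{sec:sigma}

For $\sigma>0$ let $\eta_\sigma(x)=\sigma^{-2}\eta(x/\sigma^2)$. Then
\[
\Sigma_X^\dagger-\eta_\sigma(S_n)=\sigma^{-2}\big[(\Sigma_X/\sigma^2)^\dagger-\eta(S_n/\sigma^2)\big].
\]
Theorem \ref{thm:main} and Corollary \ref{cor:opt} therefore apply to $S_n/\sigma^2$ and the spikes $\ell_i/\sigma^2$, with all losses divided by $\sigma^2$.

\section{NECESSITY OF THE EDGE TERM}\label{sec:sharp}

In \cite{GSTW}, formula \eqref{eq:GSTW} is stated for all shrinkers. We now show that \eqref{eq:edge} is exactly the condition for it to hold along every sequence $p_n$ allowed by Assumption \ref{as:1}. Nothing above depends on this section.

\begin{prop}\label{prop:sharp}
Fix $\beta$, the spikes and a shrinker $\eta$ that violates \eqref{eq:edge}. Then there are a number $b>\Lc(\eta)$ and a sequence $p_n$ with $p_n/n\to\beta$ such that $\mathbb P\big(L_n(\eta(S_n))>b\big)\to1$.
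\end{prop}

\begin{proof}
Choose $b$ strictly between the two sides of \eqref{eq:edge}. The set $O=\{x>\lambda_+:\eta(x)>b\}$ is open and has $\lambda_+$ in its closure. For each integer $k\ge1$, the law $\nu_{\beta+1/k}$ has positive density near $\lambda_+$, so it gives positive mass to some interval in $O$. Take $p=\lceil(\beta+1/k)n\rceil$. By (N1) and the interlacing of $C$ and $S_n$, there is $n_k$ such that, for each $n\ge n_k$, more than $d$ eigenvalues of $S_n$ lie in $O$ with probability at least $1-1/k$. On that event, the span of their eigenvectors contains a unit vector $z$ orthogonal to $u_1,\ldots,u_d$, and
\[
L_n(\eta(S_n))\ge z^\top\eta(S_n)z>b .
\]
Choose the $n_k$ strictly increasing, and use the $k$-th value of $p$ for $n_k\le n<n_{k+1}$.
\end{proof}

For $\eta^{\inv}$ the left side of \eqref{eq:edge} is $1/\ell_+$, so \eqref{eq:edge} holds exactly when some spike is at most $\ell_+$. This is the reason for the threshold in Corollary \ref{cor:opt}(ii). Fast convergence of $p/n$ does not remove the problem. If $d=0$ and $p=n$, then $\Lc(\eta^{\inv})=0$, but the Tracy--Widom limit \cite{J} shows that $\mathbb P(\lambda_{1,n}>\lambda_+)$ has a positive limit, and on that event the loss is $1+o(1)$.

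\section{CONCLUSIONS}\label{sec:conclusion}

The loss formula for MD estimation follows from standard facts about Gaussian noise, the identity \eqref{eq:key} and Lemma \ref{lem:orth}. Spikes above, at and below the critical value are covered by one argument, which also identifies the contribution of the bulk edge. With the threshold $\tau_n$, the shrinker of \cite{GSTW} attains the optimal loss almost surely, without knowledge of the rank. The extension to manifolds in \cite{GSTW} rests on a separate geometric expansion of the local covariance, which we have not revisited.

\end{document}
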